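# Sharp Limits of Kernel-based Maximum-of-difference Tests under Covariance Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based maximum-of-difference (MOD) test of Pu et al. (2026) was designed to improve on the maximum mean discrepancy (MMD) under covariance shifts. We determine how far the choice of kernels can improve it. Take two centered Gaussian samples of size $n/2$ in $\mathbb R^p$, with covariance spectra in $[2/3,2]$. Learn $H$ kernels in any way from the unlabeled pooled sample, and calibrate the largest of their MOD statistics by permutation. For large $n$, the best worst-case separation is
$$\|\Sigma_1-\Sigma_2\|_F^2\asymp\frac pn\max\Big\{1,\frac{\min(p,\sqrt n)}{\log(nH)}\Big\},$$
whereas MMD with a quadratic kernel attains $p/n$. We prove both bounds for a class of exponential families with subexponential sufficient statistics. The main tool is an inequality comparing Ising and uniform measures on unions of arbitrary halfspaces.

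## 1. Introduction

Given independent samples of size $m=n/2$ from distributions $P_1$ and $P_2$ on $\mathbb R^p$, the two-sample problem is to test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2.$$
MMD (Gretton et al., 2012) adds up the differences between within-sample and between-sample kernel averages. Pu et al. (2026) observe that these differences can cancel under covariance shifts. Their MOD test takes the largest squared standardized difference instead, and their fused test combines several kernels chosen from the pooled sample. They give a sufficient condition for consistency and report gains over Gaussian-kernel MMD. This leaves open what the construction can achieve with the best kernels.

**Toy Example.** Let $P_i=N(0,\Sigma_i)$ with spectra in $[2/3,2]$, and ask for a permutation test that detects every pair with $\|\Sigma_1-\Sigma_2\|_F\ge1$. MMD with the kernel $(z\cdot z')^2$ succeeds with $n\asymp p$. We show that the maximum of polynomially many MOD statistics needs $n\asymp p^2/\log^2p$, even when its kernels are learned optimally from the unlabeled data. This worst-case result does not conflict with the simulations of Pu et al., whose covariance shifts rescale the covariance or add one spike.

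**Why Does MOD Lose Power?** Given the pooled sample, each standardized difference is, up to sign, linear in the labels. Informally, a dense alternative in a random direction keeps such a statistic centered and slightly inflates its variance. A maximum of $N$ Gaussian statistics notices a relative inflation of order $1/\log N$, while a sum of $D$ squares notices one of order $D^{-1/2}$. The obstacle to a proof is that a learned kernel can put most of its weight on a few observations, so no Gaussian approximation is available.

**Our Approach.** We work directly with the labels. We choose a prior on alternatives under which the labels, given the pooled sample, nearly follow an Ising model. This leads to three results.

- **Lower bound.** For equal sample sizes and exponential families satisfying Conditions (C1)–(C2) below, we bound the power of every test that thresholds $N$ linear functions of the labels. The coefficients may depend arbitrarily on the pooled sample.

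- **Attainability.** For every $H$, including $H=1$, the maximum of $H$ MOD statistics with suitable learned kernels attains the bound up to a constant.

- **Comparison inequality.** A zero-field Ising measure with interaction matrix $J$ gives a union of $N$ halfspaces at most $C(\|J\|\log N)^{1/3}$ more mass than the uniform measure does.

**Paper Outline.** Section 2 discusses earlier work. Section 3 states the matching bounds, Section 4 treats soft-maximum fusion, and Section 5 gives the comparison inequality. Section 6 concludes. All proofs are in the Appendix.

## 2. Related Works

**MOD and Kernel Fusion.** Lan et al. (2026) study MOD with an indicator kernel and give sufficient conditions for detecting Gaussian mean and scale shifts. Pu et al. (2026) allow general kernels. Combining kernels without data splitting was developed for MMD by Schrab et al. (2023) and Biggs et al. (2023). Our lower bound allows every permutation-invariant selection rule in the sense of Biggs et al.

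**Covariance Tests.** Li & Chen (2012) study the Frobenius statistic, and Cai & Ma (2013) establish the minimax rate $p/n$ for one sample. Cai et al. (2013) use a maximum over matrix entries for sparse alternatives. It is well known that particular maximum tests lose power against dense alternatives (e.g., Arias-Castro et al., 2011). Here the statistics being maximized are arbitrary and learned from the data, and the dependence on their number is sharp.

**Polyhedra.** The closest result is due to De et al. (2023). Building on Nazarov (2003), they show that $2^{\Theta(\sqrt D)}$ halfspaces are necessary and sufficient to approximate the Euclidean ball of Gaussian measure $1/2$ in $\mathbb R^D$. Their $O(\log N)$ bound on convex influence is a Gaussian counterpart of our inequality, and our attaining kernels adapt Nazarov's random polytope.

Transferring Gaussian results to the cube through invariance principles requires well-spread coefficients (Harsha et al., 2012; Chernozhukov et al., 2017). For arbitrary coefficients, Kane (2014) bounds noise sensitivity, and O'Donnell et al. (2018) prove Littlewood–Offord inequalities, of which Lemma A.2 is a variant. To our knowledge, the comparison with Ising measures and the resulting testing rates are new.

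**Ising Models.** We use the Gaussian decomposition of Bauerschmidt & Bodineau (2019). Comparing measures through Glauber dynamics is an idea of Bresler & Nagaraj (2019) and Reinert & Ross (2019).

## 3. Limits of the Kernel-based MOD Test

### 3.1. Notations and Tests

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{off}(A)$ for the matrix $A$ with its diagonal set to zero.

List the pooled observations in uniformly random order as $Z=(Z_1,\dots,Z_n)$. Put $y_j=1$ if $Z_j$ comes from $P_1$, and $y_j=-1$ otherwise. Then $y$ is uniform on
$$\Omega=\Big\{x\in\{-1,1\}^n:\sum_jx_j=0\Big\},$$
and the $Z_j$ are independent given $y$. Let $y^*$ be an independent uniform element of $\Omega$, representing shuffled labels. A quantity is *label-blind* if it is a measurable function of $Z$ and an independent random seed.

For a kernel $h$, let $\hat d_i^{(in)}$ be the average of $h(Z_i,Z_j)$ over the $m-1$ other observations with label $y_i$. Let $\hat d_i^{(bet)}$ be the average over the $m$ observations with the opposite label. Define the centered row $\tilde h_i\in\mathbb R^n$ by $\tilde h_{ii}=0$ and
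$$\tilde h_{ij}=h(Z_i,Z_j)-\frac1{n-1}\sum_{l\ne i}h(Z_i,Z_l),\qquad j\ne i.$$
The variance estimate of Pu et al. simplifies to $\|\tilde h_i\|^2/(n-2)$. With the convention $0/0=0$, their statistic is therefore
$$T(h)=\max_iT_i^2,\qquad T_i=\frac{\hat d_i^{(in)}-\hat d_i^{(bet)}}{\{(\frac1{m-1}+\frac1m)\|\tilde h_i\|^2/(n-2)\}^{1/2}}.$$
For $H$ kernels, put $T_{\max}=\max_{l\le H}T(h_l)$.

**Proposition 3.1.** *For every kernel, $T_i^2=(a_i\cdot y)^2$, where $a_i=\sqrt{(n-1)/n}\;\tilde h_i/\|\tilde h_i\|$.*

Consider a test that rejects when $y$ lies in a label-blind set $R$. It has *permutation level* $\alpha$ if $P(y^*\in R\mid Z)\le\alpha$. It is *polyhedral with $N$ faces* if
$$R=\bigcup_{k\le N}\{x:a_k\cdot x>t_k\}$$
for label-blind $a_k$ and $t_k$.

By Proposition 3.1, $T_{\max}$ gives a polyhedral test with $2nH$ faces whenever the kernels and the critical value are label-blind. This includes exact and Monte Carlo permutation calibration, the bootstrap of Pu et al., and separate thresholds for each kernel.

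### 3.2. Lower Bound

Let $\nu$ be an atomless probability measure and $\varphi:\mathbb R^p\to\mathbb R^D$. Suppose that $P_1$ and $P_2$ belong to the family
$$P_\theta(dz)=e^{\theta\cdot\varphi(z)-\psi(\theta)}\nu(dz),\qquad\theta\in\Theta.$$
Put $\Delta=E_{P_1}\varphi-E_{P_2}\varphi$. Thus $\|\Delta\|$ is the population MMD for the kernel $\varphi(z)\cdot\varphi(z')$. We impose two conditions with a common constant $C_0$.

(C1) Under each $P_\theta$, the vector $\xi=\varphi-E_\theta\varphi$ satisfies, for all unit vectors $v$ and all $q\ge2$,
$$C_0^{-1}\le\|v\cdot\xi\|_{L^q}\le C_0q,\qquad\big\|\,\|\xi\|\,\big\|_{L^q}\le C_0(\sqrt D+q).$$

(C2) $\Theta$ is the closed unit ball of a seminorm with $\|\cdot\|_\Theta\le C_0\|\cdot\|$ and $E\|G\|_\Theta\le C_0D^{1/4}$, where $G\sim N(0,I_D)$.

Condition (C2) ensures that $\Theta$ contains enough dense perturbations. Define
$$\rho(N)=\frac{\sqrt D}n\max\Big\{1,\frac{\sqrt{\min(n,D)}}{\log N}\Big\}.$$

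**Theorem 3.2.** *Assume (C1)–(C2) and fix $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\delta$ and $C_0$, with the following property. For $n\ge n_0$, $N\ge3$ and every polyhedral test with $N$ faces, some pair in the family satisfies $\|\Delta\|^2\ge c\rho(N)$ and*
$$P(y\in R)\le P(y^*\in R)+\delta.$$
*In particular, if the test has permutation level $\alpha$, its power at this pair is at most $\alpha+\delta$.*

The first conclusion does not require the test to be valid. At the pair in question, the test rejects almost as often after the labels are shuffled.

### 3.3. Attainability

**Theorem 3.3.** *Assume (C1) and fix $\alpha,\delta\in(0,1)$. There are $C$ and $n_0$, depending only on $\alpha,\delta,C_0$, such that the following hold for $n\ge n_0$.*

*(i) The exact level-$\alpha$ permutation test based on MMD with kernel $\varphi(z)\cdot\varphi(z')$ has power at least $1-\delta$ whenever $\|\Delta\|^2\ge C\sqrt D/n$.*

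*(ii) For every $H\ge1$, there is a label-blind choice of $H$ positive semidefinite kernels for which the exact level-$\alpha$ permutation test based on $T_{\max}$ has power at least $1-\delta$ whenever $\|\Delta\|^2\ge C\rho(2nH)$.*

Part (i) is the familiar rate of a quadratic test and is included for comparison. The kernels in (ii) depend on $\varphi$ and are built to prove sharpness, not for practical use.

**Corollary 3.4.** *Let $P_i=N(0,\Sigma_i)$ with spectra in $[2/3,2]$. Fix a level $\alpha$ and a target power in $(\alpha,1)$, and let $n$ be large enough in terms of these two numbers. Among permutation tests based on $T_{\max}$ with $H$ label-blind kernels, the smallest separation in $\|\Sigma_1-\Sigma_2\|_F^2$ that guarantees the target power has order*
$$\frac pn\max\Big\{1,\frac{\min(p,\sqrt n)}{\log(nH)}\Big\},$$
*uniformly in $p$ and $H$. MMD with kernel $(z\cdot z')^2$ needs only a separation of order $p/n$.*

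Hence $T_{\max}$ can match this MMD rate exactly when $\log(nH)\gtrsim\min(p,\sqrt n)$. Setting the separation to one, with $H$ polynomial in $n$, gives the toy example.

## 4. Limits of the Soft-maximum Fused MOD Test

Pu et al. smooth the maximum over kernels, using
$$T_{\rm agg}=\frac1\lambda\log\Big(\frac1H\sum_{l\le H}e^{\lambda T(h_l)}\Big),\qquad\lambda\approx n/2.$$
This statistic responds to near-ties between kernels, so its test need not be polyhedral. The lower bound persists with an explicit correction.

For each of the $nH$ vectors in Proposition 3.1, take the gap between its $\lfloor n/4\rfloor$-th largest and $\lfloor n/4\rfloor$-th smallest coordinates. Let $s$ be the smallest of these gaps.

**Corollary 4.1.** *In the setting of Theorem 3.2, let a test of permutation level $\alpha$ reject when $T_{\rm agg}>\hat t$, where $\lambda>0$ and the kernels and $\hat t\ge0$ are label-blind. At some pair with $\|\Delta\|^2\ge c\rho(2nH)$, its power is at most*
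$$\alpha+\delta+E\min\bigg\{1,\ C\Big(1+\frac1s\sqrt{\frac{\log H}\lambda}\Big)\sqrt{\frac{\log(2nH)}n}\bigg\}.$$
*Here $C$ is absolute, and the minimum is read as $1$ when $s=0$.*

For $\lambda\asymp n$ and polynomially many kernels, the correction vanishes if $ns/\log n\to\infty$ in probability, uniformly over the family. For comparison, a kernel row whose interquartile range is comparable to its standard deviation has a gap of order $n^{-1/2}$.

## 5. Ising Measures and Polyhedra

For a symmetric matrix $J$ with zero diagonal, let $\pi_J$ be the probability measure proportional to $\exp(x^\top Jx/2)$ on the discrete cube. Let $\mu_J$ be the corresponding measure on $\Omega$. Thus $\pi_0$ and $\mu_0$ are uniform.

**Theorem 5.1.** *There is an absolute constant $C$ such that, in every dimension, for every such $J$ and every union $R$ of $N\ge3$ halfspaces,*
$$\pi_J(R)\le\pi_0(R)+C(\|J\|\log N)^{1/3}.$$

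Since the sample sizes are fixed, we also need a version for balanced labels.

**Theorem 5.2.** *There are an absolute constant $C$ and an absolute sequence $\varepsilon_n\to0$ such that, for every such $n\times n$ matrix $J$ and every union $R$ of $N\ge3$ halfspaces,*
$$\mu_J(R)\le\mu_0(R)+C\min\{(\|J\|\log N)^{1/3},\|J\|_F\}+\varepsilon_n.$$

## 6. Conclusion

For balanced samples from exponential families satisfying (C1)–(C2), we found the optimal separation rate of MOD over all label-blind kernels, for every number of kernels combined by their maximum. In high dimension, polynomially many kernels leave a polynomial gap to MMD, even under covariance shifts.

The results do not cover unequal sample sizes, sums of the $T_i^2$, or witnesses trained on a labeled subsample as in Shekhar et al. (2022). For soft-maximum fusion, we prove only the lower bound with the correction in Corollary 4.1.

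# Appendix

## A. Technical Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that are absolute or, where (C1) is assumed, depend only on $C_0$.

### A.1. Auxiliary Lemmas

**Lemma A.1.** *Let $X\sim\pi_J$ with $\|J\|\le1/8$. If $F$ is convex and 1-Lipschitz, then $Ee^{t(F(X)-EF(X))}\le e^{Ct^2}$ for all real $t$.*

*Proof.* We use two standard facts (Ledoux, 2001). The stated bound holds for convex 1-Lipschitz functions of independent variables in $[-1,1]$. It also holds for all 1-Lipschitz functions under a density $e^{-V}$ with $\nabla^2V\succeq I$.

Put $\tilde J=J+I/4$ and draw $\zeta\mid X\sim N(\tilde JX,\tilde J)$. The joint density is proportional to $\exp(-\zeta^\top\tilde J^{-1}\zeta/2+\zeta\cdot x)$. Given $\zeta$, the coordinates of $X$ are independent, so the first fact applies.

The negative log-density of $\zeta$ has Hessian $\tilde J^{-1}-\operatorname{diag}(\operatorname{sech}^2\zeta_j)\succeq I$. The derivative of $E[F\mid\zeta]$ in a unit direction $v$ is $\operatorname{Cov}(F,v\cdot X\mid\zeta)$, whose absolute value is at most $C$. Applying the second fact to $E[F\mid\zeta]$ completes the proof. $\square$

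**Lemma A.2.** *Let $N\ge3$, and suppose that $\sum_j\min(a_{kj}^2,1)\ge B>0$ for each $k\le N$. Put $R=\bigcup_k\{a_k\cdot x>t_k\}$ and $R^+=\bigcup_k\{a_k\cdot x>t_k-1\}$. Then*
$$\pi_0(R^+\setminus R)\le C\sqrt{(\log N)/B}.$$

*Proof.* Kane (2014, Corollary 4) proves the following. Flipping the coordinates of a uniform point independently with probability $q$ changes its membership in $R$ with probability at most $C\sqrt{q\log N}$.

Let $b=\lfloor B/32\rfloor$. We may assume that $b/\log N$ exceeds a large constant. Assign the coordinates independently and uniformly to $b$ buckets. Fix $k$ and give coordinate $j$ the weight $\min(a_{kj}^2,1)$.

A fixed set of $\lceil b/2\rceil$ buckets has expected weight at least $16b$. By Chernoff's bound, its weight is below $b$ with probability at most $e^{-2b}$. A union bound over these sets shows that, except with probability $e^{-b}$, at least $b/2$ buckets have weight at least one.

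Let $x$ be uniform. For each such bucket, the Paley–Zygmund inequality and symmetry give
$$P\Big(\sum_{j\text{ in the bucket}}a_{kj}x_j\le-\frac12\Big)\ge\frac3{32}.$$
These events are independent given the buckets. Hence, except with probability $2Ne^{-cb}$, every $k$ has at least $b/32$ buckets with sum at most $-1/2$.

In that case, if $x\in R^+\setminus R$, there are at least $b/32$ buckets whose flip moves $x$ into $R$. Flipping a uniformly chosen bucket flips the coordinates independently with probability $1/b$. Therefore
$$\frac{\pi_0(R^+\setminus R)-2Ne^{-cb}}{32}\le C\sqrt{(\log N)/b}.\qquad\square$$

**Lemma A.3.** *Let $\Xi$ have independent centered rows $\xi_1,\dots,\xi_k$ with $\|v\cdot\xi_j\|_{L^q}\le\beta q$ for all unit $v$ and $q\ge2$. Then*
$$E\|\Xi\|^2\le C\big(\beta^2k+E\max_j\|\xi_j\|^2\big).$$

*Proof.* Apply Theorem 5.1 of Adamczak et al. (2011) with their parameters $r=1$, $m=N=k$ and $\theta=1/8$. For $t\ge1$, it gives $\|\Xi\|^2\le C(\beta^2t^2k+\max_j\|\xi_j\|^2)$ outside an event of probability at most $(1+3\log k)e^{-2t\sqrt k}$. Integrate over $t$. $\square$

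For $w\in\mathbb R^D$, let $\Phi_w$ have rows $\varphi(Z_j)-w$, and put $K_w=\operatorname{off}(\Phi_w\Phi_w^\top)$. For $x\in\Omega$,
$$\Phi_w^\top x=\Phi_0^\top x,\qquad\|\Phi_0^\top x\|^2=x^\top K_wx+\|\Phi_w\|_F^2.\tag{1}$$
Write $\Gamma=\sqrt{n\max(n,D)}$.

**Lemma A.4.** *Assume (C1), and take $w=(E_{P_1}\varphi+E_{P_2}\varphi)/2$. Conditionally on $y$,*
$$E\|\Phi_w\|^2\le C(n+D+n\|\Delta\|^2),\qquad E\|K_w\|\le C(\Gamma+n\|\Delta\|^2),$$
$$E\|K_w\|_F^2\le Cn^2(D+\|\Delta\|^4).$$
*Moreover, for each $x\in\Omega$, the variable $x^\top K_wx$ has conditional mean $\frac14\|\Delta\|^2\{(x\cdot y)^2-n\}$ and conditional variance at most $C(n^2D+n^3\|\Delta\|^2)$.*

*Proof.* Write $\Phi_w=\Xi+y\Delta^\top/2$, where the rows $\xi_j$ are independent and centered. Condition (C1) with $q\asymp\log n$ gives $E\max_j\|\xi_j\|^2\le C(D+\log^2n)$. By Lemma A.3, $E\|\Xi\|^2\le C(n+D)$, which proves the first bound.

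For a uniformly random subset $S$ of the rows, $\operatorname{off}(\Xi\Xi^\top)$ is four times the average of the $S\times S^c$ block of $\Xi\Xi^\top$, padded with zeros. Fix $S$. Applying Lemma A.3 conditionally on $\Xi_{S^c}$ gives
$$E\|\Xi_S\Xi_{S^c}^\top\|^2\le CnE\|\Xi\|^2+CE\max_{i\in S}\|\Xi_{S^c}\xi_i\|^2.$$
Given $\Xi_S$, each ratio $\|\Xi_{S^c}\xi_i\|^2/\|\xi_i\|^2$ is a sum of independent terms, with mean and variance at most $Cn$. The maximum of at most $n$ such ratios therefore has conditional mean at most $Cn$. The right side of the display is thus at most $Cn(n+D)$, and so $E\|\operatorname{off}(\Xi\Xi^\top)\|\le C\Gamma$.

Since $E\|\Xi\Delta\|^2\le Cn\|\Delta\|^2$, the terms involving $\Delta$ contribute at most $Cn(\|\Delta\|+\|\Delta\|^2)$ to $E\|K_w\|$. As $\Gamma\ge n$, the second bound follows.

Finally, for $i\ne j$,
$$(K_w)_{ij}=\xi_i\cdot\xi_j+\tfrac12(y_j\xi_i+y_i\xi_j)\cdot\Delta+\tfrac14y_iy_j\|\Delta\|^2.$$
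The variables $\xi_i\cdot\xi_j$ with $i<j$ and the variables $\xi_i\cdot\Delta$ are centered and pairwise uncorrelated. Their variances are at most $CD$ and $C\|\Delta\|^2$, respectively. The remaining claims follow. $\square$

For a standard normal $G$, define $b_N$ by $P(G^2>b_N)=1/N$. For $N\ge3$ we have $c\log N\le b_N\le2\log N$.

**Lemma A.5.** *For every $\delta>0$ there is $t\ge2$ with the following property. Suppose that $M\succeq0$, $\|M\|\le3$, $r/2\le\operatorname{tr}M\le3r$ and $t\le\log N\le\sqrt r$. Let $a_1,\dots,a_N$ be independent $N(0,M)$ vectors, and fix $x$ with $x^\top Mx>0$. With probability at least $1-\delta$,*
$$\bigg|\frac{\operatorname{tr}M}{x^\top Mx}\max_k\frac{(a_k\cdot x)^2}{\|a_k\|^2}-b_N\bigg|\le t.$$

*Proof.* Put $G_k=a_k\cdot x/\sqrt{x^\top Mx}$ and $v=Mx/\sqrt{x^\top Mx}$. Then $\|v\|^2\le3$, and $a_k-G_kv$ is independent of $G_k$. Let $S=\max_kG_k^2\operatorname{tr}M/\|a_k\|^2$ be the normalized maximum in the statement. We use
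$$P(G^2>z)\asymp(1+z)^{-1/2}e^{-z/2},\qquad z\ge0.\tag{2}$$

Let $k_*$ maximize $G_k^2$. By (2), $G_{k_*}^2=b_N+O_P(1)$. Given all the $G_k$, the variable $\|a_{k_*}\|^2$ has mean at most $\operatorname{tr}M+3G_{k_*}^2$ and variance at most $C(r+G_{k_*}^2)$. Since $b_N\le2\sqrt r$, we get $\|a_{k_*}\|^2/\operatorname{tr}M\le1+O_P(r^{-1/2})$. Hence $S\ge b_N-O_P(1)$, with absolute constants.

For the upper bound, let $W$ be the squared norm of the projection of $a_1$ onto $v^\perp$, divided by $\operatorname{tr}M$. It is independent of $G_1$, and $EW\ge1-6/r$. It is a weighted sum of independent $\chi_1^2$ variables whose squared weights sum to at most $36/r$. Thus $Ee^{-u(W-EW)}\le e^{36u^2/r}$ for $u\ge0$.

By (2), $NP(G^2>z)\le C(e^{(b_N-z)/2}+e^{b_N-z})$ for all $z\ge0$. As $b_N+t\le3\sqrt r$, it follows that
$$P(S>b_N+t)\le NP\{G_1^2>(b_N+t)W\}\le Ce^{-t/2}.\qquad\square$$

### A.2. Proof of Proposition 3.1

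Centering row $i$ does not change $\hat d_i^{(in)}-\hat d_i^{(bet)}$. The centered entries sum to $y_i(\tilde h_i\cdot y)/2$ over the sample containing $Z_i$, and to the negative of this over the other sample. The numerator of $T_i$ is therefore $\gamma y_i(\tilde h_i\cdot y)/2$, where
$$\gamma=\frac1{m-1}+\frac1m=\frac{4(n-1)}{n(n-2)}.$$
Substituting this into $T_i^2$ gives the claim. $\square$

### A.3. Proof of Theorem 5.1

Write $R=\bigcup_k\{a_k\cdot x>t_k\}$, $\eta=\|J\|$ and $L=\log N$. We may assume that $0<\eta L\le1/12$. Put $B=L(\eta L)^{-2/3}\ge L$.

Add independent uniform coordinates, if necessary, so that the dimension exceeds $B$. Perturb the halfspaces, without changing their intersections with the cube, so that all coefficients are nonzero. Then rescale each inequality so that $\sum_j\min(a_{kj}^2,1)=B$.

Let $v_k$ be $a_k$ with its coordinates clipped to $[-1,1]$, so that $\|v_k\|^2=B$. Define $R^+$ as in Lemma A.2. We will couple $x\sim\pi_J$ and $x'\sim\pi_0$ so that
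$$P(x\in R,\ x'\notin R^+)\le C\eta B.\tag{3}$$
Lemma A.2 then gives $\pi_J(R)\le\pi_0(R)+C\sqrt{L/B}+C\eta B$, which is the theorem.

**Step 1: the coupling.** Let $X_0=x\sim\pi_J$, and let $\tau_j$ be independent rate-one exponential times, independent of $x$. At time $\tau_j$, resample coordinate $j$ from its conditional law under $\pi_J$. Each coordinate is updated exactly once. Given $\tau$, the state $X_s$ has law $\pi_J$ at every time $s$. Put
$$f_j=(JX_{\tau_j})_j=(JX_{\tau_j-})_j,\qquad b_j=\tanh f_j.$$
The two expressions for $f_j$ agree because $J_{jj}=0$. Given the whole path and $\tau$, obtain $x'$ by flipping the coordinates of $x$ independently with probabilities
$$q_j=\frac{(x_jb_j)_+}{1+|b_j|}\le|f_j|.$$

To see that $x'$ is uniform, condition on $\tau$ and reveal the path backward, together with each flip. Every update is reversible with respect to $\pi_J$. Hence, just before the update of coordinate $j$ is undone, $f_j$ is known and $x_j$ has conditional mean $b_j$.

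Let $\xi_j=2x_jq_j$, the mean of $x_j-x_j'$ given the path. In this backward filtration, $\xi_j$ equals $2b_j/(1+|b_j|)$ with probability $(1+|b_j|)/2$, and equals zero otherwise. Thus
$$E(\xi_j-b_j\mid\text{backward past})=0,\qquad|\xi_j-b_j|\le|f_j|.\tag{4}$$
Each $x_j'$ consequently has conditional mean zero in the backward filtration, so $x'\sim\pi_0$.

**Step 2: sums along a selected halfspace.** Let $\kappa$ be the first index with $a_\kappa\cdot x>t_\kappa$, or $1$ if there is none. In forward time, $\kappa$ is known at time zero and is independent of $\tau$.

Suppose that each $\phi_{kj}$ is a difference of two convex $c_{kj}$-Lipschitz functions on $\mathbb R$. Put $\bar\phi_{kj}=E_{\pi_J}\phi_{kj}((JX)_j)$ and $c_*=\max_k(\sum_jc_{kj}^2)^{1/2}$. Define
$$S_\phi=\sum_j\phi_{\kappa j}(f_j),\qquad I_\phi=\int_0^\infty\sum_{j:\tau_j>s}\phi_{\kappa j}((JX_s)_j)\,ds.$$
The processes $1\{\tau_j\le s\}-\min(\tau_j,s)$ are orthogonal martingales in the forward filtration, and $S_\phi-I_\phi$ is a sum of predictable integrals against them. Hence
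$$E(S_\phi-I_\phi)=0,\qquad E(S_\phi-I_\phi)^2=E\sum_j\phi_{\kappa j}(f_j)^2.\tag{5}$$

Now fix $s$ and put
$$W_k=\sum_{j:\tau_j>s}\{\phi_{kj}((JX_s)_j)-\bar\phi_{kj}\},\qquad d_k^2=\sum_{j:\tau_j>s}c_{kj}^2.$$
Given $\tau$, each $W_k$ is a centered difference of convex $\eta d_k$-Lipschitz functions of $X_s$. Lemma A.1 and a union bound give $E\max_k(W_k/d_k)^2\le C\eta^2L$. Independence of $\kappa$ and $\tau$ gives $Ed_\kappa^2\le e^{-s}c_*^2$. By Cauchy–Schwarz, $E|W_\kappa|\le C\eta\sqrt L\,c_*e^{-s/2}$. Integrating over $s$ yields
$$E\Big|I_\phi-\sum_j\tau_j\bar\phi_{\kappa j}\Big|\le C\eta\sqrt L\,c_*.\tag{6}$$
Together with (5), this implies
$$ES_\phi\le\max_k\sum_j\bar\phi_{kj}+C\eta\sqrt L\,c_*.\tag{7}$$

**Step 3: proof of (3).** By symmetry and Lemma A.1, $E_{\pi_J}(JX)_j^2\le C\eta^2$. Write $v=v_\kappa$. Applying (7) to $\phi_{kj}(t)=v_{kj}^2|t|$, with $c_*\le\sqrt B$, gives
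$$E\sum_jv_j^2|f_j|\le C\eta(B+\sqrt{LB})\le C\eta B.\tag{8}$$
In particular, the probability that a coordinate with $|v_j|=1$ is flipped is at most $C\eta B$. If no such coordinate is flipped, the event in (3) forces
$$1<a_\kappa\cdot(x-x')=v\cdot(x-x'-\xi)+v\cdot b+v\cdot(\xi-b).$$
We show that each of the three terms exceeds $1/3$ with probability at most $C\eta B$.

Given the path, the first term is centered with variance at most $4\sum_jv_j^2|f_j|$. Chebyshev's inequality and (8) give the bound.

For the second term, take $\phi_{kj}(t)=v_{kj}\tanh t$. Both $(t-\tanh t)_+$ and $\tanh t+(t-\tanh t)_+$ are convex and 1-Lipschitz, so Step 2 applies with $c_*=\sqrt B$. By symmetry, $\bar\phi_{kj}=0$. Since $b_j^2\le|f_j|$, equations (5), (6) and (8) give
$$E(S_\phi-I_\phi)^2\le C\eta B,\qquad E|I_\phi|\le C\eta B.$$
As $S_\phi=v\cdot b$, the bound follows.

For the third term, put
$$U_k=\frac{v_k\cdot(\xi-b)}\eta,\qquad V_k=\sum_j\log\cosh\frac{v_{kj}f_j}\eta.$$
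A centered variable bounded in absolute value by $a$ has moment generating function at most $\cosh(ta)$. Iterating (4) therefore gives $Ee^{U_k-V_k}\le1$ for each fixed $k$. The function $\log\cosh t$ is convex, 1-Lipschitz and at most $t^2/2$, so (7) gives $EV_\kappa\le CB+C\sqrt{LB}\le CB$. Consequently
$$P\Big(U_\kappa>\frac1{3\eta}\Big)\le Ne^{-1/(6\eta)}+6\eta EV_\kappa\le e^{-1/(12\eta)}+C\eta B\le C\eta B.$$
This proves (3). $\square$

### A.4. Proof of Theorem 5.2

We may assume that the minimum in the statement is below a small constant, so that $\|J\|\le1/32$.

**Step 1: reveal a matching.** Draw $y\sim\mu_J$, and then draw a uniform matching of its positive and negative coordinates. Record only the unordered pairs. Every compatible labeling produces a given matching with probability $1/m!$.

Given the matching, write $y=V\epsilon$, where $\epsilon\in\{-1,1\}^m$ and $V$ has one column $e_i-e_j$ for each pair. Then $\epsilon\sim\pi_{J'}$ with $J'=\operatorname{off}(V^\top JV)$. Since $V^\top V=2I$,
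$$\|J'\|\le4\|J\|,\qquad\|J'\|_F\le2\|J\|_F.$$
The set $\{\epsilon:V\epsilon\in R\}$ is a union of $N$ halfspaces, so Theorem 5.1 applies to it.

For the Frobenius bound, put $W=\epsilon^\top J'\epsilon/2$. Under $\pi_0$, Bonami's inequality gives $\|W\|_{L^q}\le q\|J'\|_F$ for $q\ge1$. When $\|J\|_F$ is small, expanding the exponential gives $E|e^W-1|\le C\|J\|_F$. The total variation distance between $\pi_{J'}$ and $\pi_0$ is then at most $C\|J\|_F$.

Averaging over the matching proves the required inequality with $\tilde\mu(R)$ in place of $\mu_0(R)+\varepsilon_n$. Here $\tilde\mu$ is the law of $y$ after each pair is swapped independently with probability $1/2$.

**Step 2: forget the matching.** It remains to show that $\|\tilde\mu-\mu_0\|_{TV}\to0$ along every sequence with $\|J\|\le1/32$. We use a second-moment argument in the manner of Diaconis & Freedman (1984).

If $x\in\Omega$ and $x\cdot y=n-4k$, the matching and swaps turn $y$ into $x$ with probability $2^{-m}/\binom mk$. Hence
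$$\frac{d\tilde\mu}{d\mu_0}(x)=E_y\,\omega_n\Big(\frac{x\cdot y}{\sqrt n}\Big),\qquad\omega_n\Big(\frac{n-4k}{\sqrt n}\Big)=\frac{\binom{2m}m}{2^m\binom mk}.$$
By Stirling's formula, $\omega_n(t)$ converges locally uniformly to $\omega(t)=2^{-1/2}e^{t^2/4}$. For a standard normal $G$, we have $E\omega(G)=1$.

Fix a small $\varepsilon>0$. Choose a continuous, compactly supported $g$ with $0\le g\le(1-\varepsilon)\omega$ and $Eg(G)\ge1-2\varepsilon$. For large $n$, the density above is at least $F(x)=E_y\,g(x\cdot y/\sqrt n)$.

Lemma A.1 and symmetry, applied given the matching, show that $E(a\cdot y)^2\le C\|a\|^2$ for all $a$. Thus an independent copy $y'$ satisfies $y\cdot y'/n\to0$ in probability. For $x\sim\mu_0$, the central limit theorem for sampling without replacement shows that $(x\cdot y,x\cdot y')/\sqrt n$ converges to a pair of independent standard normals.

Therefore $EF\to Eg(G)$ and $EF^2\to\{Eg(G)\}^2$. It follows that
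$$\|\tilde\mu-\mu_0\|_{TV}\le E(1-F)_+\le2\varepsilon+o(1).\qquad\square$$

### A.5. Proof of Theorem 3.2

Put $r=\min(n,D)$ and $L=\min(\log N,\sqrt r)\ge1$. Then
$$\Gamma=n\sqrt{D/r},\qquad\rho(N)=\frac D{L\Gamma}=\frac{r\Gamma}{n^2L}.\tag{9}$$

**Step 1: the prior.** For a small $\varepsilon>0$, let $\sigma^2=\varepsilon/(L\Gamma)$ and
$$\mathcal A=\{\theta\in\Theta:\varepsilon\sigma^2D\le\|\theta\|^2\le\Gamma/n\}.$$
For $G\sim N(0,I_D)$ and every $u$ with $\|u\|\le\sqrt\varepsilon$, we claim that
$$P(\sigma G+u\in\mathcal A)\ge1-C\sqrt\varepsilon.\tag{10}$$
Indeed, (C2) and $\Gamma\ge\sqrt D$ give $E\|\sigma G+u\|_\Theta\le C\sqrt\varepsilon$. Since $\Gamma^2\ge nD$ and $\Gamma\ge n$, we also have $E\|\sigma G+u\|^2\le2\varepsilon\Gamma/n$. Markov's inequality handles these two constraints. By Anderson's inequality, the remaining constraint fails with probability at most $P(\chi_D^2<\varepsilon D)\le(e\varepsilon)^{D/2}$.

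Draw $\theta$ from the density proportional to
$$1_{\mathcal A}(\theta)\exp\{m\psi(\theta)+m\psi(-\theta)-\|\theta\|^2/(2\sigma^2)\},$$
and set $(P_1,P_2)=(P_\theta,P_{-\theta})$. By (C1), $\psi$ is smooth near $\Theta$, and $cI\preceq\nabla^2\psi\preceq CI$ on $\Theta$. The set $\mathcal A$ is compact and has positive volume, so the prior is well defined.

Since $\Delta=\int_{-1}^1\nabla^2\psi(t\theta)\theta\,dt$, we have $\|\Delta\|\asymp\|\theta\|$. Every $\theta\in\mathcal A$ therefore satisfies
$$c\varepsilon^2\rho(N)\le\|\Delta\|^2\le C\Gamma/n.\tag{11}$$

**Step 2: the law of the labels given $Z$.** The factors involving $\psi$ in the prior cancel those in the likelihood. Completing the square in $\theta$ gives, for $x\in\Omega$,
$$P(y=x\mid Z)\propto\exp\{\sigma^2\|\Phi_0^\top x\|^2/2\}\,P_G(\sigma G+\sigma^2\Phi_0^\top x\in\mathcal A).\tag{12}$$
Call $Z$ *good* if some $w$ satisfies
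$$\sigma^2\|K_w\|<\frac{\sqrt\varepsilon}L,\qquad\sigma^2\|K_w\|_F<\frac{\sqrt{\varepsilon r}}L,\qquad\sigma^2\sqrt n\,\|\Phi_w\|<\sqrt\varepsilon.$$
This event depends only on $Z$. Given any $\theta\in\mathcal A$, take $w$ as in Lemma A.4. By that lemma, (9) and (11), the three left sides have means at most $C\varepsilon/L$, $C\varepsilon\sqrt r/L$ and $C\varepsilon$. Hence $Z$ is good with probability at least $1-C\sqrt\varepsilon$.

Fix a good $Z$ and a corresponding $w$, and put $J=\sigma^2K_w$. By (1), the exponential factor in (12) is proportional to $\mu_J(x)$. By (1) and (10), the other factor lies in $[1-C\sqrt\varepsilon,1]$ for every $x\in\Omega$. The conditional law of $y$ is thus within $C\sqrt\varepsilon$ of $\mu_J$ in total variation.

**Step 3: comparison.** If $L=\log N$, then $\|J\|\log N\le\sqrt\varepsilon$. Otherwise $L=\sqrt r$ and $\|J\|_F\le\sqrt\varepsilon$. Given $Z$ and the seed, $R$ is a fixed union of $N$ halfspaces. Applying Theorem 5.2 and averaging shows that, under the prior,
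$$P(y\in R)-P(y^*\in R)\le C\varepsilon^{1/6}+\varepsilon_n.$$
Some $\theta\in\mathcal A$ satisfies the same inequality. Choose $\varepsilon$ and $n_0$ so that the right side is at most $\delta$. Then (11) completes the proof. $\square$

### A.6. Proof of Theorem 3.3

For any statistic $S$, the exact permutation $p$-value has mean $P\{S(y^*)\ge S(y)\}$. By Markov's inequality, it suffices to make this probability at most $\alpha\delta$.

Below, "with high probability" means with probability at least $1-\alpha\delta/10$, and constants may depend on $\alpha$, $\delta$ and $C_0$. Only the upper moment bounds in (C1) are used.

**Step 1: the quadratic statistic.** Suppose that $\|\Delta\|^2\ge C_1\sqrt D/n$. We have $E(y\cdot y^*)^2\le2n$. If $C_1$ and $n$ are large, Lemma A.4, identity (1) and Chebyshev's inequality give
$$\|\Phi_0^\top y\|^2-\|\Phi_0^\top y^*\|^2\ge n^2\|\Delta\|^2/8\tag{13}$$
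with high probability. Given $Z$, the unbiased MMD statistic at a labeling $x\in\Omega$ is an increasing affine function of $\|\Phi_0^\top x\|^2$. This proves (i).

**Step 2: a label-blind quadratic form.** For (ii), append zero coordinates to $\varphi$ so that $D\ge D_0$, a large constant. This multiplies $\rho$ by at most $D_0$. Define $r$ and $L$ as in Section A.5, with $N=2nH$. By choosing $D_0$ and $n_0$, we can make $L$ exceed any given constant. The constants $c$ and $C$ below do not depend on $C_1$ or $D_0$. Assume that $\|\Delta\|^2\ge C_1\rho(N)$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. If $D\le n$, put $A=\Pi\Phi_0\Phi_0^\top\Pi$. If $D>n$, put $A=\Pi K_{\hat w}\Pi$, where $\hat w$ is the first point in an enumeration of $\mathbb Q^D$ with $\|K_{\hat w}\|<\inf_w\|K_w\|+1$.

In both cases, $x^\top Ax-\|\Phi_0^\top x\|^2$ is constant on $\Omega$, and Lemma A.4 gives $E\|A\|\le C(\Gamma+n\|\Delta\|^2)$. With $0/0=0$, define
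$$M_0=\frac A{\|A\|}+\frac{2r}n\Pi,\qquad Q(x)=x^\top M_0x.$$
Either $A$ is positive semidefinite with rank at most $r$, or $r=n$. Hence
$$(r/n)\Pi\preceq M_0\preceq3\Pi,\qquad\operatorname{tr}M_0\le3r.$$
In particular, $Q\ge r$ on $\Omega$ and $E[Q(y^*)\mid Z]\le6r$.

Use (13), Markov's inequality for $\|A\|$ and $Q(y^*)$, and (9). Outside an event of probability $3\alpha\delta/10$, we obtain
$$\frac{Q(y)}{Q(y^*)}-1\ge\frac{cn^2\|\Delta\|^2}{r(\Gamma+n\|\Delta\|^2)}\ge\frac{c\min(C_1,L)}L.\tag{14}$$

**Step 3: the kernels.** Put $N'=2\lceil e^{L/12}\rceil$, so that $L/12\le\log N'\le L$. We place $N'$ independent Gaussian vectors in designated rows of the kernel matrices, using $\ell$ rows per kernel.

- If $H\le n$, use one kernel and $\ell=N'$. Since $N\le n^3$, we have $L\le3\log n$ and $\ell\le4n^{1/4}$.
- If $H>n$, use $N'/2$ kernels and $\ell=2$. Since $N\le H^3$, we have $N'/2\le H$.

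Repeat kernels to obtain $H$ in total. In both cases $\ell/\sqrt n\le C/L$.

Let $I$ index the $\ell$ smallest diagonal entries of $M_0$. Each of these entries is at most $6r/n$. Let $\Pi_I$ be the orthogonal projection onto the vectors that vanish on $I$ and sum to zero, and put $M=\Pi_IM_0\Pi_I$. Then $\|M\|\le3$ and $r/2\le\operatorname{tr}M\le3r$.

For $x\in\Omega$, let $\bar x$ be its mean outside $I$. Then
$$x-\Pi_Ix=\bar x\mathbf 1+\sum_{i\in I}(x_i-\bar x)e_i.$$
Since $M_0\mathbf 1=0$, we get $\|M_0^{1/2}(x-\Pi_Ix)\|\le2\ell\sqrt{6r/n}$. As $Q(x)\ge r$, this yields
$$\Big|\frac{x^\top Mx}{Q(x)}-1\Big|\le\frac CL,\qquad x\in\Omega.\tag{15}$$

For each kernel, build a symmetric matrix as follows. Fill its rows indexed by $I$, and the corresponding columns, with independent $N(0,M)$ vectors. These vectors vanish on $I$ and are already centered. Pair the remaining $n-\ell$ indices, give each pair the entry $W$, and set all other off-diagonal entries to zero.

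Consider a row $j\notin I$ with partner $j'$. As $W\to\infty$,
$$\tilde h_j/W\to e_{j'}-\frac{\mathbf 1-e_j}{n-1}.$$
The squared ratio of the $\ell_1$ and $\ell_2$ norms of this limit is $4(n-2)/(n-1)<4$. By Proposition 3.1, we can choose $W$ so that $T_j^2\le4$ for all such rows and all labelings.

Finally, choose the diagonal, which MOD does not use, large enough to make the matrix positive definite. The $Z_j$ are almost surely distinct, so extending the matrix by zero defines a positive semidefinite kernel on $\mathbb R^p$. The whole construction is label-blind.

**Step 4: power.** Apply Lemma A.5 to the $N'$ Gaussian rows, conditionally on $(Z,y,y^*)$, and use (15). For each $x\in\{y,y^*\}$, with high probability, the largest $T_i^2$ over these rows is
$$\frac{n-1}n\,\frac{b_{N'}}{\operatorname{tr}M}\,Q(x)(1+e_x),\qquad|e_x|\le C/L.$$
For large $L$, this is at least $cL>4$, so it equals $T_{\max}(x)$. When $\min(C_1,L)$ is large enough, (14) gives $T_{\max}(y)>T_{\max}(y^*)$ outside an event of probability $\alpha\delta/2$. This proves (ii). $\square$

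### A.7. Proofs of Corollaries 3.4 and 4.1

*Proof of Corollary 3.4.* Take $\nu=N(0,I_p)$ and $\varphi(z)=zz^\top$, with values in the symmetric matrices under the Frobenius inner product. Then $D=p(p+1)/2$, $P_\theta=N(0,(I-2\theta)^{-1})$ and $\Delta=\Sigma_1-\Sigma_2$. The covariance spectrum lies in $[2/3,2]$ exactly when $\|\theta\|_{\rm op}\le1/4$.

A standard Gaussian symmetric matrix has expected operator norm at most $C\sqrt p$, which gives (C2).

For $z\sim N(0,\Sigma)$ and a symmetric $v$ with $\|v\|_F=1$, the variance of $z^\top vz$ is $2\|\Sigma^{1/2}v\Sigma^{1/2}\|_F^2\in[8/9,8]$. Gaussian hypercontractivity bounds its centered $L^q$ norm by $Cq$. Also, $\|zz^\top-\Sigma\|_F\le\|z\|^2+2\sqrt p$, whose $L^q$ norm is at most $C(p+q)$. Thus (C1) holds with an absolute constant, and Theorems 3.2 and 3.3 apply. $\square$

*Proof of Corollary 4.1.* Put $d=\lambda^{-1}\log H$ and $N=2nH$. Then $T_{\max}-d\le T_{\rm agg}\le T_{\max}$. Apply Theorem 3.2 to $R=\{T_{\max}>\hat t\}$. At the resulting pair, the power is at most
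$$\alpha+\delta+E\,\mu_0\Big\{\sqrt{\hat t}<\sqrt{T_{\max}}\le\sqrt{\hat t}+\sqrt d\Big\}.$$
Fix $Z$ and the seed. We may assume that $s>0$ and that $n/\log N$ exceeds a large constant.

Generate $\mu_0$ from a uniform perfect matching and independent signs. A vector $a$ from Proposition 3.1 then gives a linear form in the signs, with one coefficient $a_i-a_j$ for each pair $\{i,j\}$.

The number of pairs joining the $\lfloor n/4\rfloor$ largest coordinates of $a$ to the $\lfloor n/4\rfloor$ smallest has mean $\lfloor n/4\rfloor^2/(n-1)$. By the bounded-differences inequality for permutations, this number is at least $n/32$ for all $nH$ vectors, except with probability $Ne^{-cn}$.

Lemma A.2 now applies to the forms $\pm a/s$ with $B=n/32$. It shows that $\sqrt{T_{\max}}$ lies in any given interval $(t-s,t]$ with probability at most $C\sqrt{(\log N)/n}$. At most $1+\sqrt d/s$ such intervals cover the interval above, which proves the claim. $\square$
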